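\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\intr}{int}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xs}{x^\star}
\newcommand{\fs}{f^\star}

\title{Finite Convergence of the Conjugate Epi-Projection Algorithm:
Tight Iteration Counts for Sharp Minima, Conical Functions and Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nurminski's conjugate epi-projection algorithm, run with exact projections, stops after finitely many iterations when the convex objective has a sharp minimum. This paper determines how many iterations it needs in the worst case. Let $n$ be the dimension, let the minimizer have Euclidean norm at most $R$, and put $\Lambda=\ln\sqrt{1+R^2}$.
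If the objective is the distance to the minimizer in an arbitrary norm, however badly conditioned, the worst case is exactly $n+1$ iterations for $R\le 1/3$. It is $n+\Theta(1+\Lambda)$ for all $R$ when $n\ge2$.
For a general sharp minimum the count is governed by an affine-invariant condition number $\kappa$, equal to $1$ for norms. The worst case is $M+O(n+\Lambda)$, where $M\ln(M/\Lambda)=n\ln\kappa$. For fixed $n$ and $R$ this is exact up to an additive constant and grows as $n\ln\kappa/\ln\ln\kappa$. For conical objectives and $n\ge2$ the factor $n$ drops to exactly $\lfloor n/2\rfloor$.
All lower bounds come from explicit polyhedral functions.
\end{abstract}

\section*{Introduction}

Let $f$ be a finite convex function on an $n$-dimensional Euclidean space $E$, and suppose that the problem
\begin{equation}\label{cop}
\min_{x\in E}f(x)=f_\star=f(\xs)
\end{equation}
has a sharp minimum, that is, $0\in\intr\partial f(\xs)$. The conjugate function satisfies $\fs(0)=-f_\star$, so the optimal value marks the point where the vertical axis enters $\epi\fs$. The conjugate epi-projection algorithm approaches this point from below. It projects the current point of the axis onto $\epi\fs$ and moves up the axis to the resulting supporting hyperplane.

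The idea comes from Nurminski's separating plane algorithms \cite{N97}, and finite convergence was at first known for conical polyhedral functions. Nurminski \cite{N18} extended it to every sharp minimum, without estimating the number of iterations. Implementable versions are studied in \cite{NS}. The same geometric step underlies the LP-Newton method \cite{FHYZ} and its conic extension \cite{SR}. For a version of that method on rational linear programs, Li, Matsuno and Shi \cite{LMS} bound the number of projections in terms of the input length.

The step is also Newton's step for the scalar function that measures the distance to the epigraph. Newton's method for nonsmooth convex equations is analysed in \cite{Radzik,Aravkin}. Wang, Chen and Xia \cite{WCX} show that, under two-sided slope bounds, its error $\exp(-k\ln k+O(k))$ after $k$ steps is minimax optimal. Such rates yield termination bounds in terms of the ratio of the Euclidean Lipschitz and sharpness constants of $f$. That ratio is unbounded already for the functions $\|A(x-\xs)\|$ in the plane. Since the algorithm uses Euclidean projections, one might expect its running time to be unbounded there too.

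We show that it is not, and we construct examples which show how far the finite convergence theorem of \cite{N18} can be strengthened. If $\|\xs\|\le1/3$, the algorithm minimizes any norm of $x-\xs$, polyhedral or not, in at most $n+1$ iterations, and some norms require all of them. For a general sharp minimum the Euclidean ratio can be replaced by an affine-invariant number $\kappa$. We find the worst case in terms of $n$, $\kappa$ and a bound $R$ on $\|\xs\|$, up to an additive term $O(n+\ln(1+R))$. As $\kappa\to\infty$, each dimension costs $\ln\kappa/\ln\ln\kappa$ iterations to first order. For conical functions each \emph{pair} of dimensions costs that much.

The upper bounds rest on a rank argument. After scaling, the matrix of inner products between the subgradients and the errors $x_j-\xs$ of a run is almost triangular. A long run would therefore contain more than $n$ independent vectors. The lower bounds come from functions on which the algorithm discovers $\xs$ one coordinate, or one coordinate plane, at a time.

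\section{Notations and Preliminaries}

As in \cite{N18}, $xy$ is the inner product of $x,y\in E$, $\|x\|$ is the Euclidean norm, and $\fs(g)=\sup_x\{gx-f(x)\}$. Points of $\epi\fs$ are written $(\xi,g)\in\R\times E$. The directional derivative is $\partial f(x;y)=\max_{g\in\partial f(x)}gy$. In the examples $E=\R^n$. For $R>0$ we always write
\[
\Lambda=\ln\sqrt{1+R^2}.
\]

\begin{definition}
A function $f$ with a sharp minimum at $\xs$ is conical if $f(x)=f_\star+p(x-\xs)$ with $p$ positively homogeneous. It is a shifted norm if, in addition, $p(-y)=p(y)$ for all $y$.
\end{definition}

\begin{definition}\label{defkappa}
Let $f$ have a sharp minimum at $\xs$ and let $\xi_0<-f_\star$. The condition number of $(f,\xi_0)$ is the least $\kappa$ such that
\[
\pm g\in\kappa\,\partial f(\xs)\quad\mbox{whenever } g\in\partial f(x) \mbox{ and } f(x)\le-\xi_0 .
\]
Equivalently, $|gy|\le\kappa\,\partial f(\xs;y)$ for all such $g$ and all $y\in E$.
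\end{definition}

The level set in this definition is compact and contains $\xs$, so $1\le\kappa<\infty$ for every sharp minimum. Invertible affine changes of variables preserve $\kappa$. If $f$ is $L$-Lipschitz in some norm $\|\cdot\|'$ and $f(x)-f_\star\ge\mu\|x-\xs\|'$, then $\kappa\le L/\mu$. The algorithm need not know this norm.

All subgradients of a conical function lie in $\partial f(\xs)$. Its condition number is therefore the asymmetry $\max_{y\ne0}p(-y)/p(y)$, and every shifted norm has $\kappa=1$.

For an example that need not be conical, take $f(x)=\|Ax-b\|_1$ with $A$ injective and $A\xs-b$ supported on a set $S$ of outliers. Suppose that $\|(Ay)_S\|_1\le\gamma\|(Ay)_{S^c}\|_1$ for all $y$, where $\gamma<1$. The norm $\|Ay\|_1$ then gives $\kappa\le(1+\gamma)/(1-\gamma)$, whatever the singular values of $A$.

We shall use the following form of the classical diagonal dominance test.

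\begin{lemma}\label{dominance}
Let $K\ge1$ and let $C=(C_{ab})$ be a finite block matrix with identity diagonal blocks. Suppose that, in the maximum row sum norm,
\[
\|C_{ab}\|\le K\quad(b>a),\qquad \|C_{ab}\|\le(9K)^{-(a-b)}\quad(b<a).
\]
Then $C$ is nonsingular.
\end{lemma}
\begin{proof}
The matrix with blocks $(3K)^{a-b}C_{ab}$ is similar to $C$. In each of its block rows the norms of the off-diagonal blocks sum to less than
$K\sum_{i\ge1}(3K)^{-i}+\sum_{i\ge1}3^{-i}\le1$.
\end{proof}

\section{Conjugate Epi-Projection Algorithm}

The algorithm of \cite{N18} starts from any $\xi_0<\fs(0)$. While $\xi_k<\fs(0)$ it performs two operations.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
{\bf Project.} Find the point of $\epi\fs$ nearest to $(\xi_k,0)$.

\smallskip
{\bf Support-Update.} Take the hyperplane through this point orthogonal to the direction of projection. Let $(\xi_{k+1},0)$ be its intersection with the axis $\R\times\{0\}$.
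}}
\end{center}

Adding a constant to $f$ only translates the picture. From now on we assume $f_\star=0$ and write $t_k=\fs(0)-\xi_k=-\xi_k$ for the error. The first lemma restates the iteration in primal terms.

\begin{lemma}\label{primal}
If $t_k>0$, there is exactly one pair $\lambda_k>0$, $x_k\in E$ such that
\begin{equation}\label{step}
g_k:=-\lambda_kx_k\in\partial f(x_k),\qquad t_k-f(x_k)=\lambda_k(1+\|x_k\|^2).
\end{equation}
The projection is $(\xi_k+\lambda_k,g_k)$, and $t_{k+1}=f(x_k)$.
\end{lemma}
\begin{proof}
A point $(\xi_k+\lambda,g)\in\epi\fs$ is the projection if and only if
\[
\lambda(\xi'-\xi_k-\lambda)+g(g'-g)\ge0\quad\mbox{for all }(\xi',g')\in\epi\fs .
\]
Taking $(\xi',g')=(0,0)$ gives $\lambda t_k\ge\lambda^2+\|g\|^2>0$, so $\lambda>0$. With $x=-g/\lambda$ the inequality reads $g'x-\xi'\le gx-\xi_k-\lambda$, and the supremum of its left side is $f(x)$. Thus the projection is characterized by
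$\fs(g)\le\xi_k+\lambda\le gx-f(x)$.
By the Fenchel--Young inequality this is equivalent to (\ref{step}). The supporting hyperplane is $g'x-\xi'=f(x)$, and it meets the axis at $\xi'=-f(x)$.
\end{proof}

If $\partial f(\xs)$ contains the ball of radius $\mu$ about $0$ and $x_k\ne\xs$, then $\|g_k\|\ge\mu$, and (\ref{step}) gives $t_k-t_{k+1}\ge2\mu$. This recovers the finite convergence proved in \cite{N18}. Let $N$ be the number of iterations, so that
\[
t_0>t_1>\dots>t_N=0,\qquad x_{N-1}=\xs .
\]

\begin{definition}
For $\kappa\ge1$ and $R>0$, let $T(n,\kappa,R)$ be the supremum of $N$ over all pairs $(f,\xi_0)$ in dimension $n$ with a sharp minimum, $\|\xs\|\le R$ and condition number at most $\kappa$. Let $T_c(n,\kappa,R)$ be the same supremum over conical functions.
\end{definition}

In the next three lemmas we fix such a run. For $0\le k<N$ put
\[
h_k=\sqrt{1+\|x_k\|^2},\qquad \rho_k=t_{k+1}/t_k,\qquad \omega_k=\rho_k+2\ln(h_k/h_{k-1}),
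\]
where $h_{-1}=h_0$. By (\ref{step}), the affine minorant of $f$ found at iteration $k$ is
\begin{equation}\label{ell}
\ell_k(x)=t_{k+1}+g_k(x-x_k)=t_k-\lambda_k(1+x_kx).
\end{equation}

We begin with a scalar estimate. It is a variant of Radzik's inequality for Newton's method \cite{Radzik}. Passing from summable error ratios to a bound of type (\ref{amgm}) is also the route taken in \cite{WCX}.

\begin{lemma}\label{ratios}
For $k\le j<N$,
\begin{equation}\label{gram}
h_k^2\le1+x_kx_j\le h_j^2 .
\end{equation}
Moreover $\prod_k(1+\rho_k)\le e^\Lambda$ and $\sum_k\omega_k\le\frac72\Lambda$. For every set $J$ of $s\ge1$ indices,
\begin{equation}\label{amgm}
\prod_{k\in J}\rho_k\le e^\Lambda(\Lambda/s)^s .
\end{equation}
\end{lemma}
\begin{proof}
The Cauchy--Schwarz inequality and $\ell_k(x_j)\le t_{j+1}$ give
\[
\lambda_kh_kh_j\ge\lambda_k(1+x_kx_j)\ge t_k-t_{j+1}\ge t_k-t_{k+1}=\lambda_kh_k^2 .
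\]
Hence $h_k\le h_j$, and (\ref{gram}) follows. For $j=k+1$, using $(1-uv)^2\ge(1-u^2)(1-v^2)$, we get
\[
\frac{h_{k+1}}{h_k}\ge\frac{1-\rho_k\rho_{k+1}}{1-\rho_k}\ge(1+\rho_k)\sqrt{\frac{1-\rho_{k+1}^2}{1-\rho_k^2}} .
\]
Multiply over $k\le N-2$. Since $\rho_{N-1}=0$, this gives $\prod_k(1+\rho_k)\le h_{N-1}/h_0\le e^\Lambda$.

The numbers $u_k=\ln(1+\rho_k)$ therefore sum to at most $\Lambda$. From $\rho_k\le u_k/\ln2$ we obtain $\sum_k\omega_k\le(2+1/\ln2)\Lambda\le\frac72\Lambda$. From $\rho_k\le u_ke^{u_k}$ and the arithmetic--geometric mean inequality we obtain (\ref{amgm}).
\end{proof}

The dimension enters through the following key lemma. Let $I=\{0,\dots,N-2\}$ index the nonoptimal points of the run. Empty products equal $1$.

\begin{lemma}\label{matrix}
There is a matrix $B=(B_{kj})_{k,j\in I}$ of rank at most $n$ with $B_{kk}=1$, $|B_{kj}|\le\kappa$, $B_{k,k-1}\ge\rho_k$ and
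\begin{equation}\label{lower}
0\le B_{kj}\le\min\{1,\ R^2,\ \omega_{j+1}+\dots+\omega_k\}\,\rho_{j+1}\cdots\rho_{k-1}\qquad(j<k).
\end{equation}
If $f$ is conical, then also $B_{kj}\le1$ for all $k,j$.
\end{lemma}
\begin{proof}
The matrix $A_{kj}=g_k(x_j-\xs)$ has rank at most $n$. Convexity and Definition \ref{defkappa} give
\[
A_{kk}\ge t_{k+1}>0,\qquad |A_{kj}|\le\kappa\,\partial f(\xs;x_j-\xs)\le\kappa t_{j+1}.
\]
Scale its rows and columns:
\[
B_{kj}=\frac{t_{k+1}}{A_{kk}}\cdot\frac{A_{kj}}{t_{j+1}} .
\]
The first factor lies in $(0,1]$. Thus $B_{kk}=1$ and $|B_{kj}|\le\kappa$. For conical $f$ we have $g_k\in\partial f(\xs)$, so $A_{kj}\le t_{j+1}$ and $B_{kj}\le1$.

Let $j<k$. By (\ref{gram}), the difference $A_{kj}-A_{kk}=\lambda_k(\|x_k\|^2-x_kx_j)$ lies between $0$ and $\lambda_k(h_k^2-h_j^2)$. Therefore
\[
t_{k+1}\le t_{j+1}B_{kj}\le t_{k+1}+(t_k-t_{k+1})(1-h_j^2/h_k^2).
\]
The left inequality gives $B_{kj}\ge0$ and $B_{k,k-1}\ge\rho_k$. The right side is at most $t_k$. It is also at most
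$t_k(\rho_k+2\ln(h_k/h_j))\le t_k(\omega_{j+1}+\dots+\omega_k)$.
Finally, (\ref{gram}) gives $x_kx_j\ge0$ and $x_k\xs\le R^2$, while $\lambda_k\le t_k$. Hence
$t_{j+1}B_{kj}\le A_{kj}=\lambda_kx_k(\xs-x_j)\le t_kR^2$.
Since $t_k/t_{j+1}=\rho_{j+1}\cdots\rho_{k-1}$, these three bounds prove (\ref{lower}).
\end{proof}

As a consequence, all but $2n$ of the steps in $I$ together make only limited progress.

\begin{lemma}\label{blocks}
There is a set $J\subset I$ with $|I\setminus J|\le2n$ and $\prod_{k\in J}\rho_k\ge(9\kappa)^{-n}$.
\end{lemma}
\begin{proof}
Assume $I\ne\emptyset$ and put $k_1=0$. Given $k_a$, let $k_{a+1}$ be the least $k\in I$ with $k>k_a$ and $\rho_{k_a+1}\cdots\rho_{k-1}\le1/(9\kappa)$, if there is one. By (\ref{lower}) and Lemma \ref{dominance}, the principal submatrix of $B$ on the selected indices is nonsingular. So at most $n$ indices are selected.

They are the left endpoints of a partition of $I$ into intervals. By minimality, the product of the $\rho_k$ over each interval with its endpoints removed exceeds $1/(9\kappa)$. Let $J$ be $I$ with all these endpoints removed.
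\end{proof}

For the lower bounds we prescribe a run and then build the objective as a maximum of its minorants. This is the usual convex interpolation device (see \cite{THG}), with extra pieces that control $\kappa$.

\begin{lemma}\label{realize}
Let $\kappa\ge1$ and $t_0>\dots>t_N=0$, and let $x_0,\dots,x_{N-1}=\xs$ have nonnegative coordinates. Put $\lambda_k=(t_k-t_{k+1})/(1+\|x_k\|^2)$ and $\ell_k(x)=t_k-\lambda_k(1+x_kx)$. Suppose that
\begin{itemize}
\item[(a)] $\ell_k(x_j)\le t_{j+1}$ for $k<j$;
\item[(b)] $\lambda_k|x_k(\xs-x_j)|\le\kappa t_{j+1}$ for all $k,j$.
\end{itemize}
Then these data are the run from $\xi_0=-t_0$ for a polyhedral function with a sharp minimum at $\xs$ and condition number at most $\kappa$. If $\ell_k(\xs)=0$ for all $k$, the function is conical, and for $\kappa=1$ it is then a shifted norm.
\end{lemma}
\begin{proof}
Choose $\varepsilon>0$ with $\varepsilon\|x_j-\xs\|_\infty\le t_{j+1}$ for all $j$, and set
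\[
f(x)=\max\Big\{\max_k\ell_k(x),\ \ \kappa^{-1}\max_k\lambda_k|x_k(\xs-x)|,\ \ \varepsilon\|x-\xs\|_\infty\Big\}.
\]
We have $\ell_j(x_j)=t_{j+1}$, and $\ell_k(x_j)\le t_k\le t_{j+1}$ for $k>j$. With (a) and (b) this gives $f(x_j)=\ell_j(x_j)=t_{j+1}$, so (\ref{step}) holds for every index. In particular $f(\xs)=0$, and the last term makes this minimum sharp. By Lemma \ref{primal} the run is as prescribed.

The affine pieces in the last two terms vanish at $\xs$ and come in opposite pairs. Their slopes include $\pm\lambda_kx_k/\kappa$. Hence the slope $g$ of any piece of $f$ satisfies $\pm g/\kappa\in\partial f(\xs)$, and so does any subgradient. The last assertion is clear from the formula for $f$.
\end{proof}

If $x_k(\xs-x_k)>0$ for all $k<N-1$, conical data are obtained from the rule
\begin{equation}\label{rule}
t_0=1,\qquad\lambda_k=\frac{t_k}{1+x_k\xs},\qquad t_{k+1}=\lambda_kx_k(\xs-x_k).
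\end{equation}
Indeed, then $t_k-t_{k+1}=\lambda_k(1+\|x_k\|^2)$ and $\ell_k(x)=\lambda_kx_k(\xs-x)$.

\section{Worst-Case Number of Iterations}

We treat general sharp minima first, then conical functions, and then norms. The first theorem describes when the algorithm spends $m$ iterations per dimension.

\begin{theorem}\label{perdim}
Let $m\ge1$ be an integer and $a=\Lambda/n$. Then
\begin{itemize}
\item[(i)] $T(n,\kappa,R)\le mn+1$ if $9\kappa R^{2m}\le1$;
\item[(ii)] $T(n,\kappa,R)\le mn+1+14(9\kappa)^{1/m}\Lambda$ in all cases;
\item[(iii)] $T(n,\kappa,R)\ge mn+1$ if
\begin{equation}\label{threshold}
\kappa\ge2(m+1)^{3/2}e^{3a}\Big(\frac{m+1}{a}\Big)^{m-1}.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
(i) Lemma \ref{matrix} gives $\rho_k\le B_{k,k-1}\le R^2$ for $k\in I$, $k\ge1$. Hence $B_{kj}\le R^{2(k-j)}$ for $j<k$. If $N\ge mn+2$, Lemma \ref{dominance} applies to the submatrix on the $n+1$ indices $0,m,\dots,nm$. This contradicts the rank bound.

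(ii) Put $\varepsilon=\frac12(9\kappa)^{-1/m}$ and call $k$ quiet if $\omega_k\le\varepsilon$. A quiet index has $\rho_k\le\varepsilon$. Remove from $I$ every index that is not quiet, together with its successor, and call the remaining set $G$. By Lemma \ref{ratios}, at most $7\Lambda/\varepsilon=14(9\kappa)^{1/m}\Lambda$ indices are removed. It remains to show that $|G|\le mn$.

Let $j<k$ belong to $G$ and let $s=|G\cap(j,k]|$. We claim that $B_{kj}\le(2\varepsilon)^s$. If all indices in $(j,k]$ are quiet, then $s=k-j$, and (\ref{lower}) gives $B_{kj}\le s\varepsilon^s\le(2\varepsilon)^s$. Otherwise let $i$ be the last index in $(j,k]$ that is not quiet. Since $k\in G$, we have $i\le k-2$. Thus $i+1$ is a quiet index in $(j,k)$ outside $G$. The interval $(j,k)$ then contains at least $s$ quiet indices, and (\ref{lower}) gives $B_{kj}\le\varepsilon^s$. This proves the claim.

If $|G|>mn$, take the elements of $G$ in positions $1,m+1,\dots,nm+1$. Since $(2\varepsilon)^m=1/(9\kappa)$, Lemma \ref{dominance} again gives a nonsingular submatrix of order $n+1$, which is impossible.

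(iii) Put
\[
\eta=\frac a{m+1},\qquad \zeta_i=\sqrt{e^{2i\eta}-1}\quad(1\le i\le m+1),\qquad Z=\zeta_{m+1}.
\]
Number the coordinates by $b=0,\dots,n-1$ and let $\xs_b=e^{ba}Z$. Then $1+\sum_{b'<b}(\xs_{b'})^2=e^{2ba}$ and $\|\xs\|=R$.

The run consists of $n$ groups of $m$ points, followed by $x_{mn}=\xs$, which forms a last group by itself. For $k=bm+i-1$ with $1\le i\le m$, let
\[
x_k=(\xs_0,\dots,\xs_{b-1},\ e^{ba}\zeta_i,\ 0,\dots,0).
\]
With the convention $x_{mn+1}=\xs$, define
\[
t_0=1,\qquad\lambda_k=\frac{t_k}{1+x_kx_{k+1}},\qquad t_{k+1}=t_k-\lambda_k(1+\|x_k\|^2).
\]
Then $t_{mn+1}=0$. For the $i$-th point of any of the first $n$ groups,
\[
\rho_k=\frac{\zeta_i(\zeta_{i+1}-\zeta_i)}{1+\zeta_i\zeta_{i+1}}
\ge\frac{\zeta_i}{2\zeta_{i+1}}\cdot\frac{\zeta_{i+1}^2-\zeta_i^2}{e^{(2i+1)\eta}}
=\frac{\zeta_i}{\zeta_{i+1}}\sinh\eta .
\]
So the product $\Pi$ of the ratios over such a group is at least $\eta^m\zeta_1/Z$. Since $\zeta_1^2\ge2\eta$ and $Z^2\le2ae^{2a}$, condition (\ref{threshold}) gives
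\[
\frac{Z^2}\Pi\le\frac{Z^3}{\zeta_1\eta^m}\le2e^{3a}(a/\eta)^{3/2}\eta^{1-m}\le\kappa .
\]
Also $\Pi\le\rho_0\le Z^2/(1+Z^2)$, whence $1+Z^2\le\kappa$.

We now check Lemma \ref{realize}. The points increase coordinatewise and $\ell_k(x_{k+1})=0$, so $\ell_k(x_j)\le0$ for $j>k$. This gives (a).

For (b), the quantity $\lambda_kx_k(\xs-x_j)$ is nonnegative. It vanishes if $x_j=\xs$ or if $x_j$ is in a later group than $x_k$. If both points are in group $b<n$, then $\lambda_k\le t_ke^{-2ba}$, and the quantity is at most
$t_kZ^2\le\kappa\Pi t_k\le\kappa t_{j+1}$.
If $x_j$ is in an earlier group, it is at most
$\lambda_k(1+x_k\xs)\le t_k(1+Z^2)\le\kappa t_{j+1}$.
Thus (b) holds, and the run has $mn+1$ iterations.
\end{proof}

These bounds show that the cost per dimension rises in integer jumps.

\begin{corollary}
Let $\beta>0$ be a fixed noninteger. For fixed $R$ and $n\to\infty$,
\[
T(n,n^\beta,R)=\lceil\beta\rceil n+o(n).
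\]
For fixed $n$ and all sufficiently small $R$,
\[
T(n,R^{-2\beta},R)=\lceil\beta\rceil n+1 .
\]
\end{corollary}
\begin{proof}
Take $m=\lceil\beta\rceil$, so that $m-1<\beta<m$. The right side of (\ref{threshold}) is $O(n^{m-1})$ in the first case and $O(R^{-2(m-1)})$ in the second, so part (iii) eventually applies. The upper bounds follow from parts (ii) and (i), respectively.
\end{proof}

The next theorem holds uniformly in all three parameters.

\begin{theorem}\label{main}
Let $n\ge1$, $\kappa\ge1$, $R>0$, and let $M\ge\Lambda$ solve $M\ln(M/\Lambda)=n\ln\kappa$. Then
\[
M-4\Lambda-2n\ \le\ T(n,\kappa,R)\ \le\ M+\Lambda+6n .
\]
In particular, for fixed $n,R$ and $\kappa\to\infty$,
\[
T(n,\kappa,R)=M+O(1)=(n+o(1))\frac{\ln\kappa}{\ln\ln\kappa}.
\]
\end{theorem}
\begin{proof}
For the upper bound take $J$ from Lemma \ref{blocks} and let $s=|J|\ge N-1-2n$. If $s>M$, then (\ref{amgm}) gives
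\[
s\ln(s/\Lambda)\le n\ln(9\kappa)+\Lambda=M\ln(M/\Lambda)+n\ln9+\Lambda .
\]
The function $u\ln(u/\Lambda)$ has derivative at least $1$ for $u\ge\Lambda$. Hence in every case $s\le M+n\ln9+\Lambda$, and $N\le M+\Lambda+6n$.

For the lower bound put $a=\Lambda/n$, $\phi(u)=u\ln(u/a)$ and $\nu=\lfloor M/n-3a\rfloor$. Note that $\phi(M/n)=\ln\kappa$. If $\nu<\max\{2,a\}$, then $M<4\Lambda+2n$ and there is nothing to prove.

Otherwise take $m=\nu-1$. Since $\ln\nu\le\ln(\nu/a)+a-1$, the logarithm of the right side of (\ref{threshold}) is
\[
\ln2+\tfrac32\ln\nu+3a+(\nu-2)\ln(\nu/a)\le\phi(\nu)+\tfrac92a .
\]
The function $\phi$ is convex and increasing on $[a,\infty)$, so
\[
\ln\kappa-\phi(\nu)\ge\phi(\nu+3a)-\phi(\nu)\ge\phi(4a)-\phi(a)=4a\ln4>\tfrac92a .
\]
Thus (\ref{threshold}) holds, and $T(n,\kappa,R)\ge(\nu-1)n+1\ge M-3\Lambda-2n$.
\end{proof}

For conical functions $\kappa$ measures only asymmetry. This is enough to produce arbitrarily long runs in the plane, but each slow stretch of a run now uses up two dimensions.

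\begin{theorem}\label{conical}
For fixed $n\ge2$, $R>0$ and $\kappa\to\infty$,
\[
T_c(n,\kappa,R)=\big(\lfloor n/2\rfloor+o(1)\big)\frac{\ln\kappa}{\ln\ln\kappa}.
\]
\end{theorem}
\begin{proof}
Let $P=\lfloor n/2\rfloor$.

\emph{Lower bound.} Let $u_1,v_1,\dots,u_P,v_P$ be distinct coordinate vectors, $\sigma=\min\{R,1\}/\sqrt P$ and $\xs=\sigma(u_1+\dots+u_P)$. For an integer $m\ge1$ put
\[
p_i=\frac i{2m},\qquad q_i=\sqrt{p_i(1-p_{i+1})}.
\]
The numbers $q_1,\dots,q_m$ are nondecreasing, because $4m^2(q_i^2-q_{i-1}^2)=2(m-i)$. The run consists of $P$ groups followed by $\xs$. Group $b$ is
\[
\sigma(u_1+\dots+u_{b-1}+p_iu_b+q_iv_b),\qquad i=1,\dots,m .
\]
All these points have nonnegative coordinates and norm at most $1$.

If $x_k$ and $x_j$ are points number $i$ and $i'$ of one group, then
\[
x_k(\xs-x_j)=\sigma^2\big(p_i(1-p_{i'})-q_iq_{i'}\big).
\]
For $i'=i$ this equals $\sigma^2i/(4m^2)>0$, so rule (\ref{rule}) applies. It gives $\rho_k\ge\sigma^2i/(8m^2)$. As $m!\ge(m/e)^m$, the product of the ratios over a group is at least $\Pi=(\sigma^2/(22m))^m$.

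For $i'>i$ we have $q_iq_{i'}\ge q_i^2\ge p_i(1-p_{i'})$, so $\ell_k(x_j)\le0$. If $x_j$ is in a later group or equals $\xs$, then $\ell_k(x_j)=0$. This gives (a) of Lemma \ref{realize}. If $x_j$ is in the same or an earlier group, then $|\ell_k(x_j)|\le\lambda_k\le t_k\le t_{j+1}/\Pi$. Thus (b) holds whenever $\kappa\ge(22m/\sigma^2)^m$. The largest such $m$ is $(1+o(1))\ln\kappa/\ln\ln\kappa$, and the run has $Pm+1$ iterations.

\emph{Upper bound.} Fix $\eta>0$ and put $\tau=\kappa^{-\eta}$. Suppose that, for arbitrarily large $\kappa$, some conical run has
\[
N\ge(1+3\eta)P\ln\kappa/\ln\ln\kappa .
\]
Call $k\in I$ suitable if $k\ge1$, $\rho_k\ge\tau$ and $\omega_k\le1/2$. By Lemmas \ref{blocks} and \ref{ratios}, for $\kappa\ge9$ at most $1+2n+2n/\eta+7\Lambda$ indices are unsuitable. This number does not depend on $\kappa$.

For suitable $k$, the submatrix of $B$ on the pair $\{k-1,k\}$ is
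\[
D=\begin{pmatrix}1&\theta\\ \delta&1\end{pmatrix},\qquad\theta\le1,\quad\tau\le\delta\le\tfrac12,
\]
by Lemma \ref{matrix}. The bound $\theta\le1$ is where we use that $f$ is conical. For either sign of $\theta$ it gives $\det D\ge\max\{1/2,\tau|\theta|\}$. Hence the entries of $D^{-1}$ have modulus at most $1/\tau$.

Choose $P+1$ suitable indices within distance $O(1)$ of the numbers $i(N-2)/P$, $i=0,\dots,P$. Between any two consecutive pairs lie at least $N/P-O(1)$ indices. By (\ref{amgm}), the product of the $\rho_k$ over each of these gaps is at most
\[
\varepsilon=\kappa^{-1-3\eta+o(1)} .
\]
Take the principal submatrix of $B$ on the $P+1$ pairs, and multiply each block row by the inverse of its diagonal block. The blocks above the diagonal then have norm at most $K=4\kappa/\tau$. By (\ref{lower}), those at distance $s$ below it have norm at most $4\varepsilon^s/\tau\le(4\varepsilon/\tau)^s$.

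For large $\kappa$ we have $\varepsilon\le\tau^2/(144\kappa)$, that is, $4\varepsilon/\tau\le1/(9K)$. Lemma \ref{dominance} shows that $B$ has rank at least $2P+2>n$, a contradiction.
\end{proof}

Finally we turn to shifted norms, for which no condition number remains.

\begin{theorem}\label{norms}
On every shifted norm with $\|\xs\|\le R$, and from every $\xi_0<\fs(0)$, the algorithm stops after at most
\[
n+1+63\ln(1+R^2)
\]
iterations. If $R\le1/3$, it stops after at most $n+1$ iterations.

Conversely, for all $n\ge1$ and $R>0$ there are a polyhedral shifted norm with $\|\xs\|\le R$ and a starting point that require $n+1$ iterations. For $n\ge2$ there is also such a pair that requires at least $n-3+\frac14\log_2R$ iterations.
\end{theorem}
\begin{proof}
The upper bounds are parts (ii) and (i) of Theorem \ref{perdim} with $\kappa=m=1$. Both examples use rule (\ref{rule}). By Lemma \ref{realize} it suffices to verify
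\begin{equation}\label{normcheck}
0\le\ell_k(x_j)\le t_{j+1}\quad\mbox{for all }k,j.
\end{equation}
The right inequality is automatic for $j\le k$.

For the first example take $\sigma=R/\sqrt n$, $x_n=\xs=(\sigma,\dots,\sigma)$ and
\[
x_k=(\underbrace{\sigma,\dots,\sigma}_{k},\ \sigma/2,\ 0,\dots,0),\qquad0\le k<n .
\]
Then $x_k(\xs-x_j)$ is always nonnegative. It is positive for $j=k<n$ and zero for $j>k$. So (\ref{normcheck}) holds and $N=n+1$.

For the second example we may assume $R>32$, since otherwise the first one suffices. Let $m\ge1$ be the largest integer with $Q:=2\cdot16^m<R$. Take $\xs=(Q,0,\sigma,\dots,\sigma)$, with $\sigma>0$ so small that $\|\xs\|\le R$. For $0\le k<m$ put
\[
r_k=4^{k+1},\qquad c_k=4^mr_k^2,\qquad x_k=\Big(\frac{c_k-1}Q,\ r_k,\ 0,\dots,0\Big).
\]
Append the $n-2$ points $(Q,0,\sigma,\dots,\sigma,\sigma/2,0,\dots,0)$, with $\sigma/2$ in positions $3,\dots,n$ in turn, and then append $\xs$.

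Let $k,j<m$. We have $1+x_k\xs=c_k$, and the first coordinate of $x_k$ lies in $[0,r_k/2]$. Hence $r_kr_j\le1+x_kx_j\le2r_kr_j$, and
\[
\tfrac12\le1-2\cdot4^{j-k-m}\le\frac{\ell_k(x_j)}{t_k}=1-\frac{1+x_kx_j}{c_k}\le1-4^{j-k-m}.
\]
In particular $x_k(\xs-x_k)>0$ and $\rho_k\ge1-2\cdot4^{-m}$. Since $4^s\ge2(s+1)$ for $s\ge1$, for $k<j<m$ we get
\[
\frac{t_{j+1}}{t_k}=\rho_k\cdots\rho_j\ge1-2(j-k+1)4^{-m}\ge1-4^{j-k-m}\ge\frac{\ell_k(x_j)}{t_k}.
\]
This proves (\ref{normcheck}) for $k,j<m$.

Each appended point $x_k\ne\xs$ has $x_k(\xs-x_k)=\sigma^2/4>0$. If $x_j$ is an appended point and $j>k$, then $x_k$ and $\xs-x_j$ have disjoint supports, so $\ell_k(x_j)=0$. If $x_k$ is an appended point, its second coordinate is zero, while all other coordinates of $\xs-x_j$ are nonnegative. So $\ell_k(x_j)\ge0$ for every $j$. Thus (\ref{normcheck}) holds in all cases, and
$N=m+n-1\ge n-3+\frac14\log_2R$.
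\end{proof}

\begin{corollary}
For $n\ge2$, $\kappa\ge1$ and $R>0$, with absolute implied constants,
\[
T(n,1,R)=n+\Theta(1+\Lambda),\qquad T(n,\kappa,R)=\Theta(n+M).
\]
\end{corollary}
\begin{proof}
The first formula follows from Theorem \ref{perdim}(ii) and the examples of Theorem \ref{norms}. It implies $n+\Lambda=O(T(n,\kappa,R))$. Together with Theorem \ref{main} and $\Lambda\le M$, this gives the second.
\end{proof}

\section*{Conclusion}

Although the conjugate epi-projection algorithm is not affine invariant, its number of iterations at a sharp minimum is bounded in terms of the dimension, an affine-invariant condition number, and the logarithm of the distance to the solution. The examples show that, in these parameters, the bound can be improved by at most $O(n+\Lambda)$ iterations. For shifted norms with $\|\xs\|\le1/3$ the bound $n+1$ cannot be improved at all. When a bound on $\|\xs\|$ is known, multiplying the variables by a scalar brings any shifted norm into this case.

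All results count exact projections, and the lower bounds concern this algorithm rather than arbitrary methods. For norms we have determined neither the best coefficient of $\Lambda$ nor the largest radius at which $n+1$ iterations suffice. It is also open how accurately the projections must be computed for the rank argument to carry over to implementable versions.

\end{document}
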